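\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\set}{\mathbb{S}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Pe}{\mathcal{P}}
\newcommand{\Se}{\mathcal{S}}
\DeclareMathOperator{\cm}{cm}
\DeclareMathOperator{\pspan}{pspan}

\title{Positive bases that contain the coordinate directions:\\ critical vectors and the best cosine measure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hare, Jarry-Bolduc and Planiden conjecture that a positive basis with maximal cosine measure splits into orthogonal minimal blocks, with all critical vectors equal to zero. We study the same maximization under a constraint: the set consists of the $n$ coordinate directions and $q\le n$ further vectors. The block structure is then optimal among positive bases exactly when $q\in\{1,n-1,n\}$. We also bound how much can be gained by abandoning it. Write $m=n/q$. If $m\ge10$, every positive spanning set of this form satisfies $\cm^{-2}\ge n(m+\sqrt m-1)$, and for integer $m$ an explicit set comes within $8m^{3/2}$ of the bound. As $m$ and $q$ both tend to infinity, explicit positive bases with non-zero critical vectors match the first two terms of the bound. They halve the excess of $\cm^{-2}$ over $n^2/q$ incurred by the best block bases. Finally, when $n=2q$ is large, the best positive spanning sets of this form are not positive bases.
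\end{abstract}

\noindent\textbf{Keywords} Positive basis $\cdot$ Critical vector $\cdot$ Cosine measure $\cdot$ Coordinate directions $\cdot$ Derivative-free optimization

\section{Introduction}\label{sec:intro}

Positive bases go back to Davis \cite{Davis}. They are the inclusion-minimal sets whose non-negative combinations fill $\R^n$, and they have $n+q$ elements with $1\le q\le n$. Romanowicz \cite{Rom} showed that such a set is built from $q$ minimal positive bases of complementary subspaces, each block after the first being translated by a so-called \emph{critical vector}. The critical vectors couple the blocks, and they are what makes the intermediate sizes $1<q<n$ difficult. This paper identifies a setting in which the coupling is useful, and measures its benefit.

In derivative-free optimization, positive bases serve as the poll directions of direct search methods \cite{CSV,KLT}. There are good reasons to ask that a poll include the coordinate directions $e_1,\dots,e_n$. The corresponding function values give a forward-difference gradient at no extra cost. At a corner of a box, the feasible poll directions generate the feasible cone only if they include the $n$ inward coordinate directions. The two most familiar positive bases, $[I\ \ {-\one}]$ and $[I\ \ {-I}]$, both have this form.

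The convergence guarantees of these methods improve with the \emph{cosine measure} $\cm$ of the poll set. N{\ae}vdal \cite{Naevdal} proved that its largest value is $1/n$ over positive bases with $q=1$, and $1/\sqrt n$ over those with $q=n$. Ivanov \cite{Ivanov} recently extended the second bound to arbitrary sets of $2n$ vectors. He also proved that $\cm^{-1}\ge\sqrt{n+q}\,\ln(1+n/q)$ for positive spanning sets of $n+q$ vectors. Coordinate directions come at a price: the basis $[I\ \ {-\one}]$ has $\cm^{-2}=n^2+2(n-1)\sqrt n$ instead of $n^2$ (see \cite[Lemma 5.4]{HS}).

For intermediate sizes, the closest work is that of Hare, Jarry-Bolduc and Planiden \cite{HJP}. They introduce the class $\Omega$ of positive bases with zero critical vectors, and its subclass $\Omega^+$ with orthogonal blocks. They show that regular simplices of nearly equal dimensions are optimal over $\Omega^+$, which gives $\cm^{-2}=n^2/q$ when $q$ divides $n$. They observe that such a basis can be rotated to contain any one prescribed direction, and they conjecture that every optimal positive basis lies in $\Omega^+$.

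We prescribe $n$ orthonormal directions instead of one. The conjecture of \cite{HJP} concerns the problem without this constraint, and we neither prove nor refute it. Put $m=n/q$. For sets of $n+q$ vectors that contain $e_1,\dots,e_n$, we prove the following.
\begin{itemize}
\item For every $2\le q\le n-2$, some positive basis beats all those in $\Omega$. For the remaining sizes none does (Theorem \ref{thm:sizes}).
\item If $m\ge10$, every positive spanning set has $\cm^{-2}\ge n(m+\sqrt m-1)$ (Theorem \ref{thm:lower}). For integer $m$, this is sharp up to an additive term that does not depend on $q$ (Theorem \ref{thm:sets}).
\item As $m,q\to\infty$, the least value of $\cm^{-2}-n^2/q$ is $(2+o(1))n\sqrt m$ over $\Omega$, and $(1+o(1))n\sqrt m$ over all positive bases (Corollary \ref{cor:price}).
\item For large $n=2q$, the least values of $\cm^{-2}$ over $\Omega$, over positive bases and over positive spanning sets are separated by constant factors (Corollary \ref{cor:three}).
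\end{itemize}

Section \ref{sec:prel} fixes the notation and rewrites the problem in terms of a polytope. Section \ref{sec:main} treats the class $\Omega$, then the lower bound, and then the constructions. Section \ref{sec:conc} lists what remains open.

\section{Preliminaries}\label{sec:prel}

Sets of vectors are identified with the matrices that have them as columns. The norm is Euclidean, and inequalities between vectors are entrywise. We write $\one_J$ for the indicator vector of an index set $J$, and $\one$ for the all-ones vector. Constants hidden in $O(\cdot)$ are absolute unless stated otherwise.

\begin{definition}[Positive spanning set and positive basis]
Let $\pspan(\set)$ be the set of non-negative combinations of a finite set $\set\subset\R^n$. We call $\set$ a \emph{positive spanning set} if $\pspan(\set)=\R^n$. It is a \emph{positive basis} if, in addition, $d\notin\pspan(\set\setminus\{d\})$ for each $d\in\set$.
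\end{definition}

A set that spans $\R^n$ linearly is a positive spanning set if and only if some combination of all its vectors with positive coefficients vanishes \cite[Theorem 2.3]{CSV}.

\begin{definition}[The set $\Omega$, {\cite{HJP}}]
A positive basis of size $n+q$ is in $\Omega$ if it is the union of positive bases of subspaces $L_1,\dots,L_q$, of sizes $\dim L_i+1$, where $\R^n=L_1\oplus\dots\oplus L_q$.
\end{definition}

Thus a positive basis is outside $\Omega$ exactly when each of its Romanowicz decompositions has a non-zero critical vector. Nothing else about critical vectors will be needed.

\begin{definition}[Cosine measure]
For a positive spanning set $\set$ of unit vectors, put
\[
\cm(\set)=\min_{\|u\|=1}\max_{d\in\set}d^\top u,\qquad R(\set)=\cm(\set)^{-2}.
\]
\end{definition}

\begin{definition}[Completion]
Let $1\le q\le n$. A \emph{completion} is a positive spanning set $\set_A=[I\ \ {-A^\top}]$, where $A=(a_{ij})\in\R^{q\times n}$ has unit rows $a_1^\top,\dots,a_q^\top$. We denote by
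\[
R_\Se(n,q)\le R_\Pe(n,q)\le R_\Omega(n,q)
\]
the infimum of $R(\set_A)$ over all completions, over those that are positive bases, and over those in $\Omega$, respectively. Throughout, $m=n/q$, which need not be an integer.
\end{definition}

Smaller values of $R$ are better. By rotation invariance, any orthonormal basis could replace $I$. The next lemma is the reformulation in \cite[Theorem 3.2]{HS}, after a change of variables.

\begin{lemma}\label{lem:poly}
Let $\varphi(t)=t(t-2)$. For a completion $\set_A$, the set
\[
K(A)=\{z\in\R^n: z\ge0,\ A(z-\one)\le\one\}
\]
is a polytope, and
\[
R(\set_A)=\max_{z\in K(A)}\|z-\one\|^2=n+\max_{z\in K(A)}\sum_{j=1}^n\varphi(z_j).
\]
\end{lemma}
\begin{proof}
Let $\|u\|=1$ and $t\ge0$. The point $z=\one-tu$ is in $K(A)$ if and only if $t\max_{d\in\set_A}d^\top u\le1$. Hence the largest possible $t$ is $1/\cm(\set_A)$.
\end{proof}

In the constructions we give non-zero vectors $r_i$ and take $a_i=r_i/\|r_i\|$. The $i$-th row constraint of $K(A)$ is then
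\begin{equation}\label{eq:row}
r_i^\top z\le \one^\top r_i+\|r_i\|.
\end{equation}

\begin{lemma}\label{lem:recognize}
If $A\ge0$ has unit rows and no zero column, then $\set_A$ is a completion. If, moreover, each row has a positive entry in a column where all other rows vanish, then $\set_A$ is a positive basis.
\end{lemma}
\begin{proof}
The relation $\sum_j(A^\top\one)_je_j+\sum_i(-a_i)=0$ has positive coefficients, which proves the first claim. For the second, $e_j$ is the only vector with a positive $j$-th entry, and there is a coordinate in which $-a_i$ is the only vector with a negative entry.
\end{proof}

\section{Main Results}\label{sec:main}

\subsection{When zero critical vectors are optimal}

We start with a single block. Define the convex function
\[
f(k)=k+\varphi(k+\sqrt k)=k^2+2(k-1)\sqrt k\qquad(k\ge1).
\]

\begin{lemma}[One block]\label{lem:block}
Let $a\in\R^k$ be a unit vector with positive entries. The simplex $K(a^\top)$ has a vertex $z$ with $a^\top(z-\one)=1$ and $\|z-\one\|^2\ge f(k)$. If $a=\one/\sqrt k$, the maximum of $\|z-\one\|^2$ on $K(a^\top)$ equals $f(k)$.
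\end{lemma}
\begin{proof}
The vertices are $0$ and the points $\rho_je_j$, where $\rho_j=(1+\one^\top a)/a_j$. A smallest entry $a_j$ satisfies $a_j\le1/\sqrt k$ and $ka_j\le\one^\top a$, so $\rho_j\ge k+\sqrt k\ge2$. For $a=\one/\sqrt k$, every $\rho_j$ equals $k+\sqrt k$. Both claims follow, because $\varphi$ is non-negative and increasing on $[2,\infty)$.
\end{proof}

\begin{proposition}[The best completion in $\Omega$]\label{prop:omega}
Let $\mathtt r$ be the remainder of $n$ modulo $q$. Then
\[
R_\Omega(n,q)=(q-\mathtt r)f(\lfloor m\rfloor)+\mathtt rf(\lceil m\rceil)=n\left(m+2\sqrt m+O(1)\right).
\]
This value is attained by $r_i=\one_{J_i}$, where $J_1,\dots,J_q$ partition $\{1,\dots,n\}$ into sets whose sizes differ by at most one.
\end{proposition}
\begin{proof}
Let $\set_A\in\Omega$. Each of its $q$ blocks is linearly dependent, so it contains at least one, and hence exactly one, of the $q$ vectors $-a_i$. The block is therefore $\{e_j:j\in J_i\}\cup\{-a_i\}$, where $a_i$ is positive on $J_i$ and zero elsewhere. Thus $K(A)$ is a product of simplices. Lemma \ref{lem:block} gives $R(\set_A)\ge\sum_if(|J_i|)$, with equality for $r_i=\one_{J_i}$. By convexity, the sum is least when the sizes differ by at most one.
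\end{proof}

This construction can already be beaten by six vectors in $\R^4$.

\begin{example}
The normalized columns of
\[
\begin{bmatrix}1&0&0&0&-9&0\\0&1&0&0&-8&-1\\0&0&1&0&0&-8\\0&0&0&1&0&-8\end{bmatrix}
\]
form a positive basis, by Lemma \ref{lem:recognize}. Put $b_1=17+\sqrt{145}$ and $b_2=17+\sqrt{129}$. Checking the vertices of $K(A)$ gives
\[
R=4+\max\left\{\varphi\Big(\frac{b_1}9\Big)+\varphi\Big(\frac{b_2}8\Big),\ \varphi\Big(\frac{b_1}8\Big)+\varphi\Big(\frac{b_2-b_1/8}8\Big)\right\}\approx13.43,
\]
whereas $R_\Omega(4,2)=8+4\sqrt2\approx13.66$. The entry $-1$ makes the second simplex shrink when $z_2$ is large.
\end{example}

\begin{theorem}\label{thm:sizes}
Let $1\le q\le n$. Then $R_\Pe(n,q)=R_\Omega(n,q)$ if and only if $q\in\{1,n-1,n\}$.
\end{theorem}
\begin{proof}
\emph{The case $2\le q\le n-2$.} The partition in Proposition \ref{prop:omega} has two parts, say $J_1$ and $J_2$, of sizes $k_1,k_2\ge2$. Put $\rho_i=k_i+\sqrt{k_i}>2$ for $i=1,2$, and fix $j\in J_1$. For small $\varepsilon>0$, replace the first two rows by
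\[
r_1=\one_{J_1}-\delta e_j,\quad r_2=\one_{J_2}+\beta e_j,\qquad\text{where}\quad
\delta=\frac{k_1^2\varepsilon}{\rho_1\varphi'(\rho_1)},\quad \beta=\frac{(k_1-1)\varepsilon}{\varphi'(\rho_2)}.
\]
The result is a positive basis by Lemma \ref{lem:recognize}. The right-hand sides in \eqref{eq:row} become
\[
b_1=\rho_1(1-\delta/k_1)+O(\varepsilon^2),\qquad b_2=\rho_2+\beta+O(\varepsilon^2),
\]
where the constants may depend on $k_1$ and $k_2$.

The other blocks are unchanged. It therefore suffices to show that the maximum of $\sum_{l\in J_1\cup J_2}\varphi(z_l)$ falls below its former value $M=\varphi(\rho_1)+\varphi(\rho_2)$. Fix the coordinates in $J_1$. Those in $J_2$ are non-negative with sum at most $b_2-\beta z_j$, and this number exceeds $2$. Their largest contribution is thus $\varphi(b_2-\beta z_j)$.

It remains to maximize the convex function $\sum_{l\in J_1}\varphi(z_l)+\varphi(b_2-\beta z_j)$ over the vertices of the first simplex. At the origin, its value tends to $\varphi(\rho_2)<M$ as $\varepsilon\to0$. At $b_1e_l$ with $l\ne j$, the value is
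\[
M-k_1\varepsilon+(k_1-1)\varepsilon+O(\varepsilon^2)=M-\varepsilon+O(\varepsilon^2).
\]
At $b_1e_j/(1-\delta)$, it is
\[
M+(k_1-1)k_1\varepsilon-(\rho_1-1)(k_1-1)\varepsilon+O(\varepsilon^2)=M-(k_1-1)(\sqrt{k_1}-1)\varepsilon+O(\varepsilon^2).
\]
All three are less than $M$ for small $\varepsilon$.

\emph{The cases $q=1$ and $q=n$.} Every positive basis of size $n+1$ or $2n$ is in $\Omega$ (see \cite{HJP,Regis}).

\emph{The case $q=n-1$.} Positive bases of this size are classified in \cite{CKR}. We derive the form we need by Shephard's diagram method \cite{Shephard}. Let $\set_A$ be a positive basis. Attach to $e_j$ the $j$-th column $g_j$ of $A$, and attach to $-a_i$ the $i$-th coordinate vector $\hat e_i$ of $\R^q$. A positive relation in $\set_A$ gives $y>0$ with $A^\top y>0$. So the $2q+1$ attached vectors are non-zero and generate a pointed $q$-dimensional cone $C$.

For each $d\in\set_A$, Farkas' lemma gives $v$ with $d^\top v>0$ and $d'^\top v\le0$ for all other $d'\in\set_A$. The identity
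\[
\sum_j(e_j^\top v)g_j+\sum_i(-a_i^\top v)\hat e_i=0
\]
then shows that each attached vector is in the positive span of the others. Hence every extreme ray of $C$ contains at least two of them, and $C$ has exactly $q$ extreme rays. Choose two attached vectors on each ray, so that one is left over. No ray contains two of the $\hat e_i$. After renumbering, there are two possibilities.

If $g_n$ is left over, then $C$ is the non-negative orthant, and $a_i=\alpha_ie_i+\gamma_ie_n$ for all $i$, with $\alpha_i>0$ and $\gamma_i\ge0$. Among the indices with $\gamma_i>0$, choose $i$ to minimize $(1+\alpha_i+\gamma_i)/\gamma_i$. Row $i$ defines a triangle in the coordinates $z_i,z_n$. With all other coordinates set to zero, this triangle lies in $K(A)$.

If $\hat e_q$ is left over, then $g_i=\alpha_i\hat e_i$ with $\alpha_i>0$ for $i<q$, and $g_{n-1},g_n$ lie on the last ray. Since $\hat e_q\in C$, that ray is generated by $\hat e_q-\sum_{i<q}\gamma_i\hat e_i$ for some $\gamma_i\ge0$. So $a_q$ is positive on $\{n-1,n\}$ and zero elsewhere, and $a_i=\alpha_ie_i-\gamma_ia_q$ for $i<q$. Extend by zeros the vertex that Lemma \ref{lem:block} provides for $a_q$. The resulting point $z$ is in $K(A)$, because $a_i^\top(z-\one)=-\alpha_i-\gamma_i$ for $i<q$.

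In both cases, Lemma \ref{lem:block} gives $R(\set_A)\ge n-2+f(2)=R_\Omega(n,n-1)$.
\end{proof}

\subsection{A lower bound for all completions}

To bound $R(\set_A)$ from below, we construct a random point of $K(A)$ with mean $\one$ and large variance. The first tool is a second-moment version of an argument of Dyer, Frieze and McDiarmid \cite{DFM}, who condition a linear program with random costs on its optimal basis. Averaging the squared norm of the solution of a random linear program is also the approach of \cite{Ivanov}, where the costs are Gaussian.

Consider a bounded set $Q=\{x\in\R^k:v_l^\top x\le h_l,\ l=1,\dots,N\}$ with all $h_l>0$. Call a set $B$ of $k$ indices a \emph{feasible basis} if the vectors $v_l$, $l\in B$, are linearly independent and the solution $x_B$ of the equations $v_l^\top x=h_l$, $l\in B$, lies in $Q$.

\begin{lemma}[A centred random vertex]\label{lem:vertex}
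There is a random feasible basis $B$ such that $X=x_B$ and $p_l=\Pr(l\notin B)$ satisfy $\E X=0$, $\sum_lp_l=N-k$, and
\begin{equation}\label{eq:vertex}
\E\|X\|^2\ge\sum_{l=1}^N\left(2w_lh_l(1-p_l)-w_l^2\|v_l\|^2p_l\right)\qquad\text{for all }w\ge0.
\end{equation}
\end{lemma}
\begin{proof}
The identity $\sum_lp_l=N-k$ holds for any random feasible basis. We first fix $w>0$ and find a distribution with $\E X=0$ that satisfies \eqref{eq:vertex} for this $w$.

Assume for now that exactly $k$ constraints are active at each vertex. Let $\xi_1,\dots,\xi_N$ be independent exponential variables with means $w_1,\dots,w_N$. For $g_0\in\R^k$, put $g=g_0+\sum_l\xi_lv_l$. The $v_l$ span $\R^k$, so $g$ has a density. Almost surely there is a unique feasible basis $B$ with $g$ in the interior of $\pspan\{v_l:l\in B\}$, and $X=x_B$ is the unique maximizer of $g^\top x$ on $Q$. By dominated convergence, the function $g_0\mapsto\E\max_{x\in Q}g^\top x$ has gradient $\E X$. It is coercive, since $0$ is interior to $Q$. Take $g_0$ to be a minimizer. Then $\E X=0$.

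Fix a feasible basis $B_0$ and the values $\xi_l$, $l\notin B_0$. Define numbers $\tau_l$ by
\[
g_0+\sum_{l\notin B_0}\xi_lv_l=-\sum_{l\in B_0}\tau_lv_l .
\]
Then $g=\sum_{l\in B_0}(\xi_l-\tau_l)v_l$, and $B=B_0$ exactly when $\xi_l>\tau_l$ for all $l\in B_0$. Conditionally on this event, the variables $\xi_l-\tau_l$, $l\in B_0$, are independent. Since the exponential law is memoryless, they have means $w_l+\max\{-\tau_l,0\}\ge w_l$ and variances $w_l^2$.

Let $\bar g$ be the conditional expectation of $g$ given $B$ and $(\xi_l)_{l\notin B}$. As $v_l^\top X=h_l>0$ for $l\in B$, we obtain
\[
X^\top\bar g\ge\sum_{l\in B}w_lh_l,\qquad \E\|g-\bar g\|^2=\sum_l(1-p_l)w_l^2\|v_l\|^2 .
\]
Put $W=\bar g-\E g$. We have $\E\|g-\E g\|^2=\sum_lw_l^2\|v_l\|^2$, so the law of total variance gives $\E\|W\|^2=\sum_lp_lw_l^2\|v_l\|^2$. Since $\E X=0$, we also have $\E X^\top W\ge\sum_l(1-p_l)w_lh_l$. The inequality $\|X\|^2\ge2X^\top W-\|W\|^2$ now proves \eqref{eq:vertex} for this $w$.

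The assumption on the vertices holds for all $h$ outside a finite union of hyperplanes. For any other $h>0$, approximate it by such vectors and pass to a subsequence along which the distribution of $B$ converges. Each $x_B$ is continuous in $h$. Hence the limit is supported on feasible bases, and it satisfies $\E X=0$ and the inequality for $w$.

Finally, the distributions on feasible bases with $\E X=0$ form a compact convex set. The left side of \eqref{eq:vertex} minus the right side is continuous, affine in the distribution and convex in $w$. By the minimax theorem \cite{Sion}, the maximum over distributions and the infimum over $w>0$ can be exchanged. So one distribution works for all $w>0$, and by continuity for all $w\ge0$.
\end{proof}

The second tool is an inequality in one variable. It is the only place where $m\ge10$ is used. Put
\[
c=\frac{m+\sqrt m}2,\qquad \lambda=c\,(m+2\sqrt m)=4c^2-cm,
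\]
and
\[
G(y)=\begin{cases}\dfrac yc\left(2y\sqrt{\lambda+y^2}-y^2\right)+\left(1-\dfrac yc\right)y^2,&0\le y\le c,\\[2ex]
2y\sqrt{\lambda+cy}-cy,&y\ge c.\end{cases}
\]

\begin{lemma}\label{lem:G}
If $m\ge10$, then $G(y)\ge(3c+m/2)\,y-m^2/2$ for all $y\ge0$.
\end{lemma}
\begin{proof}
The function $2y\sqrt{\lambda+cy}-cy$ is convex on $[0,\infty)$. Since $\lambda+cm=4c^2$, the right-hand side is its tangent at $y=m$. This settles the case $y\ge c$.

For $y=tc$ with $0\le t\le1$, put $\kappa=m/c=2\sqrt m/(1+\sqrt m)$, so that $1.51<\kappa<2$. We must show that
\[
\Delta(\kappa,t)=2t^2\sqrt{4-\kappa+t^2}-2t^3+t^2-\left(3+\frac\kappa2\right)t+\frac{\kappa^2}2
\]
is non-negative. The Cauchy--Schwarz inequality gives $\sqrt{5/2+t^2}\ge(10+3t)/7$. With $v=3-4t\ge-1$, it follows that
\[
56\,\Delta(\tfrac32,t)\ge-64t^3+216t^2-210t+63=v^3+\tfrac92v^2-\tfrac32v\ge\tfrac72v^2-\tfrac32v\ge-\tfrac9{56}.
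\]
Thus $\Delta(\frac32,t)>-0.003$. On $\frac32\le\kappa\le2$,
\[
\frac{\partial\Delta}{\partial\kappa}=\kappa-\frac t2-\frac{t^2}{\sqrt{4-\kappa+t^2}}\ge1-\frac1{\sqrt3}>0.4 .
\]
Hence $\Delta(\kappa,t)>-0.003+0.004>0$ for $1.51<\kappa<2$.
\end{proof}

\begin{theorem}\label{thm:lower}
If $m=n/q\ge10$, then every completion satisfies
\[
\cm(\set_A)^{-2}\ge n\left(m+\sqrt m-1\right).
\]
\end{theorem}
\begin{proof}
We move away from $\one$ in two random steps. The first keeps $Az$ fixed and concentrates $z$ on at most $q$ coordinates. The second moves only those coordinates. Restricted to them, the rows of $A$ are short on average in a suitably weighted norm, so the row constraints leave a lot of room.

\emph{The first step.} The polytope $\{z\ge0:Az=A\one\}\subset K(A)$ contains $\one$, and each of its vertices has at most $q$ non-zero entries. Let $Y$ be a random vertex of it with $\E Y=\one$. Given $Y$, form a set $S$ by including each index $j$ independently with probability $\min\{1,Y_j/c\}$. For $Y_j>0$, put $\omega_j=\min\{1,c/Y_j\}$, and define
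\[
\sigma_i=\sum_{j\in S}\frac{a_{ij}^2}{\omega_j}\qquad(i=1,\dots,q).
\]
The inclusion probability divided by $\omega_j$ equals $Y_j/c$. Therefore
\begin{equation}\label{eq:sigma}
\E\sigma_i=\sum_{j=1}^na_{ij}^2\,\frac{\E Y_j}c=\frac1c .
\end{equation}

\emph{The second step.} Condition on $(Y,S)$, and write $\E'$ for the conditional expectation. Suppose that $S\ne\emptyset$. For $x\in\R^S$, the point $z(x)=Y+\sum_{j\in S}x_je_j/\sqrt{\omega_j}$ lies in $K(A)$ if and only if
\[
-\frac{x_j}{\sqrt{\omega_j}}\le Y_j\quad(j\in S),\qquad \sum_{j\in S}\frac{a_{ij}x_j}{\sqrt{\omega_j}}\le1\quad(i=1,\dots,q).
\]
These constraints define a bounded set and have positive right-hand sides. Their normals have squared norms $1/\omega_j$ and $\sigma_i$. Lemma \ref{lem:vertex} gives a random point $X$, and probabilities $p_j$ and $p_i'$ for the two kinds of constraints, with
\begin{equation}\label{eq:count}
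\sum_{j\in S}p_j+\sum_{i=1}^qp_i'=q .
\end{equation}
Put $Z=z(X)$ and $V_j=\E'(Z_j-Y_j)^2$. Then $Z\in K(A)$ and $\E'Z=Y$.

We bound the variances in two ways. For $j\in S$, the entry $Z_j$ is non-zero with probability at most $p_j$. The Cauchy--Schwarz inequality gives $Y_j^2\le p_j\E'Z_j^2$. Hence $p_j>0$ and
\begin{equation}\label{eq:two}
V_j\ge Y_j^2\,\frac{1-p_j}{p_j}.
\end{equation}
Next, let $\psi(\sigma)=\lambda/(1+\sqrt{1+\lambda\sigma})$, which satisfies $2\psi(\sigma)+\sigma\psi(\sigma)^2=\lambda$. Apply \eqref{eq:vertex} with the weights $\omega_jY_j(1-p_j)/p_j$ on the first kind of constraint and $\psi(\sigma_i)$ on the second. This gives
\begin{equation}\label{eq:weighted}
\sum_{j\in S}\omega_jV_j=\E'\|X\|^2\ge\sum_{j\in S}\omega_jY_j^2\frac{(1-p_j)^2}{p_j}+\sum_{i=1}^q\left(2\psi(\sigma_i)-\lambda p_i'\right).
\end{equation}
For each $j\in S$, add $1-\omega_j\ge0$ times \eqref{eq:two} to \eqref{eq:weighted}. After eliminating the $p_i'$ by \eqref{eq:count}, we find
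\[
\sum_{j\in S}(Y_j^2+V_j)\ge\sum_{j\in S}\left(\frac{Y_j^2}{p_j}+(\lambda+\omega_jY_j^2)p_j-\omega_jY_j^2\right)+\sum_{i=1}^q\left(2\psi(\sigma_i)-\lambda\right).
\]
The arithmetic--geometric mean inequality removes the $p_j$:
\begin{equation}\label{eq:cond}
\E'\|Z\|^2\ge\sum_{j\notin S}Y_j^2+\sum_{j\in S}\left(2Y_j\sqrt{\lambda+\omega_jY_j^2}-\omega_jY_j^2\right)+\sum_{i=1}^q\left(2\psi(\sigma_i)-\lambda\right).
\end{equation}
If $S=\emptyset$, take $Z=Y$. Then \eqref{eq:cond} still holds, since $\psi(0)=\lambda/2$.

\emph{Averaging.} Given $Y$, the first two sums in \eqref{eq:cond} have total expectation $\sum_{j:Y_j>0}G(Y_j)$. This sum has at most $q$ terms. By Lemma \ref{lem:G}, its expectation is at least
\[
\left(3c+\frac m2\right)n-\frac{qm^2}2=3cn .
\]
The function $\psi$ is convex, being the reciprocal of a positive concave function. By \eqref{eq:sigma} and Jensen's inequality, $\E\psi(\sigma_i)\ge\psi(1/c)=c\sqrt m$. So the last sum in \eqref{eq:cond} has expectation at least $q(2c\sqrt m-\lambda)=-cn$. Altogether, $\E\|Z\|^2\ge2cn=n(m+\sqrt m)$. Since $\E Z=\one$, Lemma \ref{lem:poly} yields
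\[
R(\set_A)\ge\E\|Z-\one\|^2=\E\|Z\|^2-n\ge n(m+\sqrt m-1).\qedhere
\]
\end{proof}

For positive bases, a simpler argument gives a second bound, which is useful when $m$ is small.

\begin{proposition}\label{prop:pb}
For all $1\le q\le n$, we have $R_\Pe(n,q)\ge n^2/q+n-q$.
\end{proposition}
\begin{proof}
Let $\set_A$ be a positive basis. For each $l$, Farkas' lemma separates $-a_l$ from the positive span of the other vectors. It gives $u_l\ge0$ with $a_l^\top u_l>0$ and $a_k^\top u_l\le0$ for $k\ne l$.

Let $\hat e_i$ be the $i$-th coordinate vector of $\R^q$. The set $\{x\ge0:Ax\le\hat e_i\}$ contains $0$ and lies in $K(A)-\one$, so $\one^\top x$ has a maximizer $x_i$ on it. No row $l$ is slack at $x_i$, since otherwise a small multiple of $u_l$ could be added. Thus $Ax_i=\hat e_i$, and $\one^\top x_i\ge\|x_i\|\ge a_i^\top x_i=1$.

The point $\one+\sum_ix_i$ lies in $K(A)$. Hence some vertex $z$ of $K(A)$ has $T=\one^\top z\ge n+q$. A vertex has at most $q$ non-zero entries, so
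\[
\|z-\one\|^2\ge\frac{T^2}q-2T+n\ge\frac{(n+q)^2}q-2(n+q)+n=\frac{n^2}q+n-q.\qedhere
\]
\end{proof}

\subsection{Completions that approach the bound}

For a completion in $\Omega$, all the simplices can be at their farthest vertices at once. Adding a small common vector to the rows of $A$ makes each simplex shrink as the coordinates in the other blocks grow.

\begin{theorem}\label{thm:sets}
Let $m=n/q\ge2$ be an integer, and let $J_1,\dots,J_q$ partition $\{1,\dots,n\}$ into sets of size $m$. The rows
\[
r_i=\one_{J_i}+\frac{m+\sqrt m-2}{n}\,\one
\]
define a completion with $R(\set_A)\le n(m+\sqrt m-1)+8m^{3/2}$. Consequently, for every integer $m\ge10$,
\[
0\le R_\Se(n,q)-n(m+\sqrt m-1)\le8m^{3/2}.
\]
\end{theorem}
\begin{proof}
Lemma \ref{lem:recognize} shows that $\set_A$ is a completion. Put $\theta=(m+\sqrt m-2)/m$, so that $1/\sqrt2\le\theta\le2$ and $r_i=\one_{J_i}+(\theta/q)\one$. The right-hand side of \eqref{eq:row} is
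\[
b=m(1+\theta)+\sqrt m\,\sqrt{1+\frac{2\theta+\theta^2}q},\qquad\text{and so}\qquad 0<b-2\le2m\theta+\frac{4\sqrt m}q .
\]
Let $z\in K(A)$ and $T=\one^\top z$. By \eqref{eq:row}, every entry satisfies $0\le z_j\le b-\theta T/q$. Therefore
\[
\sum_j\varphi(z_j)\le T\left(b-2-\frac{\theta T}q\right)\le\frac{q(b-2)^2}{4\theta}\le qm^2\theta+4m^{3/2}+\frac{4m}{q\theta}\le n(m+\sqrt m-2)+8m^{3/2}.
\]
Lemma \ref{lem:poly} proves the first claim, and Theorem \ref{thm:lower} then gives the second.
\end{proof}

For $q\ge2$, these sets are not positive bases, because $I$ and a single vector $-a_i$ already span positively. We restore minimality by keeping one coordinate of each block out of the common vector, and giving that coordinate a larger weight.

\begin{theorem}\label{thm:bases}
For all $1\le q\le n$,
\[
R_\Pe(n,q)\le n\left(m+\sqrt m+O\Big(m^{1/5}+\frac{\sqrt m}q\Big)\right).
\]
If $n=2q$, then $R_\Pe(n,q)\le\frac{25}8n+O(1)$.
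\end{theorem}
\begin{proof}
Split $U=\{q+1,\dots,n\}$ into sets $J_1,\dots,J_q$, possibly empty, whose sizes differ by at most one. Then $|J_i|\le m$. For $\alpha,\theta>0$, put
\[
r_i=\alpha e_i+\one_{J_i}+\frac\theta q\one_U\qquad(i=1,\dots,q).
\]
By Lemma \ref{lem:recognize}, these rows define a positive basis. Let $b$ be any upper bound for the numbers $\one^\top r_i+\|r_i\|$. For $z\in K(A)$, put $\chi=\one_U^\top z/q$ and $\zeta=b-\theta\chi$. By \eqref{eq:row},
\[
\alpha z_i+\one_{J_i}^\top z\le\zeta\qquad(i=1,\dots,q).
\]
Averaging over $i$ gives $0\le\chi\le\zeta\le b$. For $j\in U$, we have $\varphi(z_j)\le z_j(\zeta-2)$. For $i\le q$, we have
\[
\varphi(z_i)\le z_i\max\left\{\frac\zeta\alpha-2,\,0\right\}\le\frac{(\zeta-\one_{J_i}^\top z)\max\{\zeta-2\alpha,0\}}{\alpha^2}.
\]
Summing these inequalities, we obtain $\|z-\one\|^2\le n+qH$, where
\[
H=\chi(\zeta-2)+\frac{(\zeta-\chi)\max\{\zeta-2\alpha,0\}}{\alpha^2}.
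\]

For the first claim, take $\alpha=m^{1/5}$ and $\theta=1$. Then $\one^\top r_i\le\alpha+2m$ and $\|r_i\|^2\le\alpha^2+m(1+3/q)$, so we may use $b=2m+\sqrt m+2\alpha+3\sqrt m/(2q)$. Since $\zeta+\chi=b$, the difference $\delta=\zeta-\chi\ge0$ satisfies
\[
H\le\frac{b^2-\delta^2}4+\frac{\delta b}{\alpha^2}\le\frac{b^2}4+\frac{b^2}{\alpha^4}=m^2+m^{3/2}+O\Big(m^{6/5}+\frac{m^{3/2}}q\Big).
\]

For $n=2q$, take $\alpha=4/3$ and $\theta=4/11$. Then $\one^\top r_i=7/3+4/11$ and $\|r_i\|^2\le25/9+1/q$, so we may use $b=48/11+1/q$. From $\chi\le\zeta$, we get $\zeta\ge b/(1+\theta)\ge16/5>2\alpha$. Write $\chi=1+t$, so that $t$ is bounded and $\zeta=4-4t/11+1/q$. Then
\[
H=(1+t)\Big(2-\frac{4t}{11}\Big)+\frac9{16}\Big(3-\frac{15t}{11}\Big)\Big(\frac43-\frac{4t}{11}\Big)+O\Big(\frac1q\Big)=\frac{17}4-\frac{41}{484}t^2+O\Big(\frac1q\Big).
\]
Hence $n+qH\le\frac{25}8n+O(1)$.
\end{proof}

Proposition \ref{prop:omega} and Theorems \ref{thm:lower} and \ref{thm:bases} now determine, to leading order, how much critical vectors can save.

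\begin{corollary}[The price of the coordinate directions]\label{cor:price}
As $q\to\infty$ and $m=n/q\to\infty$,
\[
R_\Omega(n,q)=\frac{n^2}q+(2+o(1))\,n\sqrt m,\qquad R_\Pe(n,q)=\frac{n^2}q+(1+o(1))\,n\sqrt m .
\]
The second formula also holds for $R_\Se(n,q)$.
\end{corollary}

At $m=2$, Propositions \ref{prop:omega} and \ref{prop:pb} and Theorems \ref{thm:sets} and \ref{thm:bases} separate all three classes.

\begin{corollary}[Completions of size $3n/2$]\label{cor:three}
For $n=2q$,
\[
R_\Se(n,q)\le(1+\sqrt2)\,n+O(1),\qquad \frac52\,n\le R_\Pe(n,q)\le\frac{25}8\,n+O(1),\qquad R_\Omega(n,q)=(2+\sqrt2)\,n .
\]
\end{corollary}

So, for large $n=2q$, critical vectors raise the best cosine measure of a completion by more than $4\%$. If minimality is also dropped, the gain over $\Omega$ exceeds $18\%$, with the same number of vectors. Table \ref{tab} collects the results.

\begin{table}[ht]
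\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|}\hline
Class & $m=2$ & Integer $m\ge10$\\\hline
$\Omega^+$, nothing prescribed \cite{HJP} & $2$ & $m$\\\hline
All completions & at most $1+\sqrt2$ & $m+\sqrt m-1$\\\hline
Completions that are positive bases & between $5/2$ and $25/8$ & $m+\sqrt m+O(m^{1/5})$\\\hline
Completions in $\Omega$ & $2+\sqrt2$ & $m+2\sqrt m-2/\sqrt m$\\\hline
\end{tabular}
\caption{The least value of $\cm^{-2}/n$ for $n=mq$, with $m$ fixed and $q\to\infty$.}\label{tab}
\end{table}

\section{Conclusion}\label{sec:conc}

Once a positive basis of size $n+q$ is required to contain the coordinate directions, the block structure of \cite{HJP} is suboptimal for every $2\le q\le n-2$. When $q$ and $n/q$ are both large, non-zero critical vectors remove half of the excess of $\cm^{-2}$ over $n^2/q$, and asymptotically no completion removes more. The bases that achieve this have closed formulas: before normalization, the matrix $A$ is a block matrix plus a matrix of rank one.

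We leave two questions open. The first is whether Theorem \ref{thm:lower} holds for $m<10$. Lemma \ref{lem:G} fails for small $m$, so our proof does not apply there. A positive answer would make the sets of Theorem \ref{thm:sets} asymptotically optimal for every integer $m\ge2$. The second is the exact asymptotic value of $R_\Pe(n,q)/n$ for fixed $m$, which for $m=2$ we have only located between $5/2$ and $25/8$.

\end{document}
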